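# A short proof of convergence for the empirical Bayes Gibbs sampler

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A theorem of Casella (2001) states that the posterior density estimate from a Gibbs sampler run at an estimated hyperparameter approaches, in total variation, the posterior density at the true hyperparameter. We give a simpler proof, which bounds the estimate and its target from below by one martingale and applies Fatou's lemma. As in the original, the data follow the hierarchical model, the estimator is strongly consistent, and the chain is ergodic. The Monte Carlo average is assumed continuous in the hyperparameter of its summands and equicontinuous in the hyperparameter that drives the chain, the latter uniformly in sample size, run length and the former hyperparameter. Convergence is almost sure, and uniform over all run lengths above a nonrandom threshold that grows with the sample size.

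*Keywords*: Consistency; Empirical Bayes; Fatou's lemma; Gibbs sampling; Hierarchical models; Martingale.

## 1. INTRODUCTION

Hierarchical models are often fitted by estimating the deepest hyperparameter and then running a Gibbs sampler as though the estimate were exact. The Bayesian lasso of Park and Casella (2008) is a familiar instance. The resulting posterior density carries both simulation error and estimation error. Casella (2001, Theorem A.1) gave consistency, continuity and ergodicity conditions under which their combined effect vanishes as the sample size $p$ and the run length $M$ grow.

The two limits interact. For example, take $\lambda\sim N(0,1)$ and $\theta_1,\ldots,\theta_p\sim N(\lambda,1)$ independently given $\lambda$. A Gibbs sampler that alternates between $\boldsymbol\theta$ and $\lambda$ has lag-one autocorrelation $p/(p+1)$ in $\lambda$, so larger problems need longer runs. Also, when the observations are informative about $\lambda$, each new one changes the posterior that we are trying to estimate.

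Casella's proof first establishes pointwise convergence. It splits the error into three terms and controls them with the ergodic theorem, equicontinuity and Egorov's theorem. Scheffé's lemma then gives convergence in total variation. Our proof skips pointwise convergence. Two probability densities are close as soon as they both lie above a function whose integral is nearly one, and the hierarchy supplies such a function directly.

We know of no other proof of the theorem, although there is much work on each error separately. Petrone *et al.* (2014) study when exact empirical Bayes and Bayes posteriors merge. For fixed data, Buta and Doss (2011), Doss and Park (2018) and Papaspiliopoulos *et al.* (2026) study Monte Carlo estimation over a range of hyperparameters.

The devices that we combine are classical. Deducing $L^1$ convergence of densities from a one-sided bound is the idea behind the lemma of Scheffé (1947), which Glick (1974) extended to random densities. Taking an extremum over a shrinking ball goes back at least to Wald (1949). Pairing such an envelope with martingale convergence is the argument of Blackwell and Dubins (1962, Theorem 2), often called Hunt's lemma.

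Section 2 describes the result and the idea of the proof. Section 3 gives three examples that bear on how the theorem must be read, and Section 4 is a discussion. The formal statement and the complete proof are in Appendix A.1.

## 2. THE ESTIMATED POSTERIOR

Consider the conditionally independent hierarchy

$$
X_i\sim f(x|\theta_i,\psi),\qquad \theta_i\sim\pi(\theta|\lambda,\psi),\qquad \lambda\sim g(\lambda|\psi),\qquad i=1,2,\ldots. \tag{1}
$$

Let $\psi_0$ be the true hyperparameter, and let $\hat\psi_p$ be an estimate of it based on $\mathbf x=(x_1,\ldots,x_p)$. Fix a coordinate $k$, take $p\geqslant k$, and write $t$ for a value of $\theta_k$. The full conditional density of $\theta_k$ is

$$
q(t|\lambda,\psi)=\pi(t|\mathbf x,\lambda,\psi)\propto f(x_k|t,\psi)\,\pi(t|\lambda,\psi).
$$

It involves the data only through $x_k$, so it is the same function for every $p$.

Let $\lambda_\psi^{(1)},\lambda_\psi^{(2)},\ldots$ be the output of the Gibbs sampler for data $\mathbf x$ and hyperparameter $\psi$. In Casella's notation, which suppresses $t$, $p$ and $M$, put

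$$
h_\psi(\psi')=\int q(t|\lambda,\psi')\,g(\lambda|\mathbf x,\psi)\,\mathrm d\lambda,
\qquad
\hat h_\psi(\psi')=\frac1M\sum_{j=1}^M q(t|\lambda_\psi^{(j)},\psi').
$$

The target is $\pi_p(t)=h_{\psi_0}(\psi_0)$, the posterior density of $\theta_k$ at the true hyperparameter. Its empirical Bayes estimate (compare Gelfand and Smith, 1990) is $\hat\pi_{p,M}(t)=\hat h_{\hat\psi_p}(\hat\psi_p)$. Since both are probability densities, their distance is

$$
D_{p,M}=\int|\hat\pi_{p,M}-\pi_p|\,\mathrm dt=2-2\int\min\{\hat\pi_{p,M},\pi_p\}\,\mathrm dt. \tag{2}
$$

Under the consistency, continuity and ergodicity conditions of Appendix A.1, we show that there is a nonrandom sequence $M_p\to\infty$ for which

$$
\sup_{M\geqslant M_p}D_{p,M}\to0\quad\text{almost surely as }p\to\infty. \tag{3}
$$

Taking $M=M_p$ and restricting the integral to any measurable set $A$ gives the conclusion of Casella's theorem.

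The idea is to replace $q$ by its infimum over a small ball around $\psi_0$. The posterior mean of this infimum lies below the target and, up to a small error, below the estimate from a long run. It is a martingale in $p$, and its expected integral tends to one as the ball shrinks. By (2), the two densities must then be close.

## 3. EXAMPLES

The original statement leaves some quantifiers implicit. The following examples, with calculations in Appendix A.2, explain how we have read them.

*Run length.* Let $\lambda\sim N(0,1)$ and $\theta_i\sim N(\lambda,1)$, and let $X_i\sim N(\psi,1)$ independently of these. Estimate $\psi$ by the sample mean. All of Casella's conditions hold, but for a stationary run

$$
\mathrm E D_{p,M}\geqslant0.3-(2M/p)^{1/2}. \tag{4}
$$

Thus $M$ and $p$ cannot tend to infinity at arbitrary relative rates. The theorem concerns a suitable sequence $M_p$, as does the lemma from which Casella derives it.

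*Uniformity in $p$.* Keep the same priors, but let $X_i\sim N(\psi\theta_i,1)$, $\psi_0=0$ and $\hat\psi_p=p^{-1/4}$. The estimator is consistent, the chain is ergodic, $q$ is continuous, and $h$ is jointly continuous for each $p$. Yet for a stationary run of any length,

$$
\mathrm E D_{p,M}\geqslant0.3-2^{1/2}p^{-1/4}. \tag{5}
$$

Continuity for each fixed $p$ is therefore no substitute for equicontinuity across $p$.

*Uniformity in $\psi'$.* Let $\psi\geqslant0$ and $\psi_0=0$. Take $\lambda=\psi(1+V)$ with $V$ uniform on $(0,1)$, take $\theta_i\sim N(s(\lambda,\psi),1)$, and let $X_i\sim N(\psi,1)$ independently of these. Here $s(\lambda,0)=0$ and $s(\lambda,\psi)=b(\lambda/\psi)$ for $\psi>0$, where $b$ is Lipschitz, equals 1 on $[1,2]$, and vanishes at 0 and on $[3,\infty)$. Then $\hat h$ is continuous in $\psi'$ and, for each fixed $\psi'$, equicontinuous in $\psi$. Also, $h$ is continuous in each argument separately. The conclusion nevertheless fails for the maximum likelihood estimator, so some control of $\psi$ and $\psi'$ together is needed.

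## 4. DISCUSSION

### 4.1 *Comparison*

The proof in Appendix A.1 has no decomposition of the error, and uses neither Egorov's theorem nor Casella's pointwise lemma. It also avoids three points at which the original argument needs further justification.

First, Scheffé's lemma concerns a fixed limiting density, while $\pi_p$ changes with $p$. This is the only reason that we need a martingale: if the target is treated as fixed, the martingale is constant. Second, the original run length is selected for one value of $\theta_k$, while the integral needs one that serves all values. We select it after integrating. Third, the first term of Casella's inequality (16) calls for continuity in $\psi'$ that is uniform over the runs. For us, continuity of $q$ is enough.

### 4.2 *Assumptions*

Casella also assumes, as his condition (ii), that $h$ is continuous in both arguments. We do not need this, and we need ergodicity only at $\psi_0$.

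His equicontinuity condition chooses $\delta$ from $\varepsilon$ alone, so we take $\delta$ to be free of $M$, $p$ and $\psi'$. The Remark in Appendix A.1 shows that the same proof covers two other readings, including the one used in his argument. We make no claim when $\delta$ may vary with $\psi'$ and the only further joint control is continuity of $h$ for each fixed $p$. The original argument, which never invokes (ii), does not cover that case either.

### 4.3 *Computation*

Like the original, our theorem only asserts that suitable run lengths exist. The threshold $M_p$ depends on $\psi_0$ and on the sampler, and a numerical value would require quantitative information about mixing. By (4), it may have to be at least of order $p$.

## APPENDIX A

### A.1 *The convergence theorem*

The hyperparameter ranges over a subset of Euclidean space. Densities are jointly measurable and taken with respect to $\sigma$-finite measures, and the full conditionals are assumed to be well defined. The data are generated by (1) at $\psi_0$, and $\Lambda$ denotes the value of $\lambda$ that generated them. The data and all runs are defined on one probability space, with the runs measurable in $\psi$. 'Almost surely' refers to data and simulation together, which is Casella's 'almost everywhere with respect to $g$ and $m$'.

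Besides the basic theorems of integration, we use two standard results.

*Ergodic theorem* (Tierney, 1994, Theorem 3). For an ergodic (positive Harris recurrent and aperiodic) Markov chain with invariant law $\nu$, the sample averages of a $\nu$-integrable function converge almost surely to its $\nu$-mean, from any initial distribution.

*Lévy's theorem* (Williams, 1991, Section 14.2). If $Y$ is integrable, then $\mathrm E(Y|X_1,\ldots,X_p)$ converges almost surely, and its limit has mean $\mathrm EY$.

We keep Casella's numbering of the conditions, omitting the unused (ii).

**LEMMA 1.** Assume the following.

* (i) $\hat\psi_p\to\psi_0$ almost surely.
* (iii) The function $\hat h_\psi(\psi')$ is continuous in $\psi'$. For each $\varepsilon>0$ there is a $\delta>0$ such that, for all $M$, $p$ and $\psi'$, and all $|\psi_1-\psi_2|<\delta$,
$$|\hat h_{\psi_1}(\psi')-\hat h_{\psi_2}(\psi')|<\varepsilon$$
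with probability one given the data. Here $\delta$ may depend on $t$ and on the data sequence.
* (iv) For each $p$ and almost all data, the Gibbs sampler at $\psi_0$ is ergodic.

Define

$$
L(t)=\liminf_{p\to\infty}\,\liminf_{M\to\infty}\,\min\{\hat\pi_{p,M}(t),\pi_p(t)\}.
$$

Then $\mathrm EL(t)\geqslant \mathrm E\,q(t|\Lambda,\psi_0)$ for almost every $t$.

*Proof.* The right side integrates to one, so it is finite for almost every $t$. Fix such a $t$ and an $\varepsilon>0$, and set

$$
u_\varepsilon(\lambda)=\inf_{|\psi'-\psi_0|<\varepsilon}q(t|\lambda,\psi'),
\qquad
U_p=\int u_\varepsilon(\lambda)\,g(\lambda|\mathbf x,\psi_0)\,\mathrm d\lambda=\mathrm E\{u_\varepsilon(\Lambda)|X_1,\ldots,X_p\}.
$$

By (iii) with $M=1$, $q$ is continuous in $\psi'$. Hence $u_\varepsilon$ is measurable, being an infimum over a countable dense set, and it increases to $q(t|\lambda,\psi_0)$ as $\varepsilon\downarrow0$. In particular, $u_\varepsilon(\Lambda)$ is integrable and $\pi_p(t)\geqslant U_p$.

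By (i), almost surely $|\hat\psi_p-\psi_0|<\min(\delta,\varepsilon)$ for all large $p$. For these $p$, conditionally on the data, (iii) and the ergodic theorem give almost surely

$$
\hat\pi_{p,M}(t)\;\geqslant\;\hat h_{\psi_0}(\hat\psi_p)-\varepsilon\;\geqslant\;\frac1M\sum_{j=1}^M u_\varepsilon(\lambda^{(j)}_{\psi_0})-\varepsilon\;\xrightarrow[M\to\infty]{}\;U_p-\varepsilon. \tag{6}
$$

Therefore $L(t)\geqslant\liminf_pU_p-\varepsilon$ almost surely. Since $u_\varepsilon$ does not depend on $p$, Lévy's theorem yields $\mathrm EL(t)\geqslant\mathrm Eu_\varepsilon(\Lambda)-\varepsilon$. Let $\varepsilon\downarrow0$ and use monotone convergence. $\square$

**THEOREM 1.** If (i), (iii) and (iv) hold, there is a nonrandom sequence $M_p\to\infty$ such that, almost surely,

$$
\sup_{M\geqslant M_p}\ \sup_A\int_A\left|\frac1M\sum_{j=1}^M\pi(\theta_k|\mathbf x,\hat\psi_p,\lambda_{\hat\psi_p}^{(j)})-\pi(\theta_k|\mathbf x,\psi_0)\right|\mathrm d\theta_k\to0
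$$

as $p\to\infty$, where $A$ ranges over all measurable sets.

*Proof.* The inner supremum is $D_{p,M}$, so we must prove (3). Put $D_p=\limsup_MD_{p,M}$. Fatou's lemma, applied to (2) in $M$ and then in $p$, gives $\limsup_pD_p\leqslant2-2\int L(t)\,\mathrm dt$. By Tonelli's theorem and Lemma 1,

$$
\mathrm E\Big(\limsup_pD_p\Big)\leqslant2-2\int\mathrm E\,q(t|\Lambda,\psi_0)\,\mathrm dt=0.
$$

Thus $D_p\to0$ almost surely.

For each $p$, the variable $\sup_{M\geqslant N}D_{p,M}-D_p$ lies in $[0,2]$ and decreases to zero as $N\to\infty$. Choose $N=M_p\geqslant p$ so that its mean is at most $2^{-p}$. The sum of these variables over $p$ has finite mean, so they tend to zero almost surely, and (3) follows. $\square$

**REMARK.** Equicontinuity enters only through the first inequality in (6), and only for large $p$ and then large $M$. The second sentence of (iii) may therefore be replaced by the weaker requirement that, for almost every $t$,

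$$
\lim_{p\to\infty}\,\limsup_{M\to\infty}\,\big|\hat h_{\hat\psi_p}(\hat\psi_p)-\hat h_{\psi_0}(\hat\psi_p)\big|=0\quad\text{almost surely}. \tag{7}
$$

Given (i), this also holds under either of the following readings of Casella's conditions.

(a) The number $\delta$ may depend on $\psi'$, but the continuity of $\hat h$ at $\psi'=\psi_0$ is uniform in $\psi$, $M$ and $p$. This is how the original proof uses (iii). To obtain (7), insert $\hat h_{\hat\psi_p}(\psi_0)$ and $\hat h_{\psi_0}(\psi_0)$ and apply the triangle inequality.

(b) The sampler is ergodic at every $\psi$, and $h$ is jointly continuous at $(\psi_0,\psi_0)$ uniformly in $p$. By the ergodic theorem, the inner limit in (7) is then $|h_{\hat\psi_p}(\hat\psi_p)-h_{\psi_0}(\hat\psi_p)|$ for large $p$, and this tends to zero.

### A.2 *Calculations for the examples*

In the first two examples, $\pi_p$ is the $N(0,2)$ density, and the samplers are ergodic because their transition densities are positive. A normal law with variance at most one gives mass above $0.68$ to some interval of length two, while $N(0,2)$ gives mass below $0.53$ to every such interval. The $L^1$ distance between them is therefore at least $0.3$. In both examples we also have

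$$
\int|q(t|\lambda,\psi)-q(t|\lambda',\psi)|\,\mathrm dt\leqslant|\lambda-\lambda'|. \tag{8}
$$

In the first example, $q$ is the $N(\lambda,1)$ density and one run serves for every $\psi$, so the continuity conditions are trivial. The $\lambda$ chain is a Gaussian autoregression with unit stationary variance and coefficient $\rho=p/(p+1)$. For $j\leqslant M$,

$$
\mathrm E(\lambda^{(j)}-\lambda^{(1)})^2=2(1-\rho^{j-1})\leqslant2M/p.
$$

By (8), the expected $L^1$ distance from $\hat\pi_{p,M}$ to $N(\lambda^{(1)},1)$ is at most $(2M/p)^{1/2}$. This proves (4).

In the second example, $q$ is normal with mean $(\lambda+\psi x_k)/(1+\psi^2)$ and variance $1/(1+\psi^2)$. The posterior of $\lambda$ is normal, with mean $\mu$, say, and variance $\{1+p\psi^2/(1+\psi^2)\}^{-1}$. At $\psi=p^{-1/4}$ this variance is at most $2p^{-1/2}$. By (8), the expected $L^1$ distance from $\hat\pi_{p,M}$ to $q(\cdot|\mu,\hat\psi_p)$ is at most $2^{1/2}p^{-1/4}$. This proves (5).

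In the third example, $s(\lambda,\psi)$ is constant on the support of $g(\cdot|\psi)$. The sampler therefore makes independent draws, which we realize as $\lambda_\psi^{(j)}=\psi(1+V_j)$ with common uniform variables $V_j$. The function $s$ is continuous in its second argument and, when that argument is fixed, Lipschitz in its first. This gives the stated properties of $\hat h$ and, by bounded convergence, of $h$. The maximum likelihood estimator $\max(\bar X_p,0)$ is strongly consistent, and almost surely it is positive for infinitely many $p$. For those $p$, the estimate is the $N(1,1)$ density for every $M$, while the target is $N(0,1)$.
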